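# How Hard Can a Benchmark Be Made to Rig? Optimal Leaderboard Robustness over All Aggregation Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A developer can lift a model on a multi-task leaderboard by training it on some of the benchmark's datasets. Gordienko et al. (2026b) computed how many datasets this takes under four aggregation rules and found mean win rate the most resistant on two suites. We determine how resistant *any* rule can be, requiring only that it rank a model above a rival that it beats on every dataset. The rule may use a random seed, which is published before anyone trains. With $n$ models and $m$ datasets, the best guarantee against one developer overtaking a rival a constant fraction of the leaderboard away is $\Theta(\sqrt m+m/\sqrt{\log n})$ datasets. Perturbations of mean win rate attain it, and a strong form of Condorcet's paradox shows that no rule does better. If all developers train at once, the optimum is $\sqrt m+m/\log n$ up to a factor $O(\log\log n)$, and it is a single dataset for deterministic rules. Finally, the share of models that can take first place with $\varepsilon m$ datasets can be held to $2\varepsilon+o(1)$, which is optimal up to a factor $O(\log(1/\varepsilon))$.

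## 1 Introduction

Leaderboards condense many evaluations into one ranking, and developers are rewarded for their place in it. One way to improve that place is *benchmark-specific training*: putting some of the evaluation datasets into the training data. Gordienko et al. (2026b) identify this practice with shift bribery and measure a rule's robustness by the number of datasets a model needs in order to win or to pass a given rival. On BIG-Bench Hard, the median model needs 92% of the datasets to win under mean win rate, and about half under arithmetic mean, median and pairwise majority. They propose robustness as a design criterion, and note that their comparisons give no general ordering of rules.

A designer, however, commits to a rule without knowing the scores, and the robustness of mean win rate depends on them. Suppose half of the datasets rank the models in one order and the other half in the reverse order. All mean win rates are then equal, and every model can take first place by training on a single dataset. **We ask how much robustness an aggregation rule can guarantee on every leaderboard, and which rules achieve it.**

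Our only axiom is the Pareto principle, so the impossibility results cover ordinal, cardinal and randomized rules alike. The rules that attain or approach these limits are all built from mean win rate.

**Contributions.** There are three groups of results.

1. We show that the optimal robustness against one developer overtaking a distant rival is $\Theta(\sqrt m+m/\sqrt{\log n})$ for all $n$ and $m$ (Theorem 4.5). Against all developers at once it lies between constant multiples of $\sqrt m+m/\log n$ and $\sqrt m+m\log\log n/\log n$ (Theorem 4.6). The two threats therefore have different rates.

2. We determine, up to a logarithmic factor, the best possible distribution of instance-level robustness across targets (Theorem 4.1). Running mean win rate on a random panel of models forces the median target to train on $(1/4-o(1))m$ datasets, whatever the scores.

3. We show that two features of our rules are necessary. Without a seed, one dataset per developer can put any model first (Proposition 3.4). Without dependence on the set of models, one dataset can lift the last model above the first (Proposition 3.5).

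## 2 Related Work

**Benchmarking and social choice.** Zhang and Hardt (2024) apply Arrow's theorem to ordinal benchmarks and find empirically that diverse suites are unstable. Gordienko et al. (2026a) recover possibility results by restricting the domain. Our starting point is the model of Gordienko et al. (2026b), who analyze fixed rules on fixed score matrices. To our knowledge, the optimum over all rules has not been studied.

**Stable and robust leaderboards.** Liang et al. (2025) obtain assumption-free stability under deletion of a data point by returning sets of rankings. Khalaf et al. (2026) return lotteries over models that are robust to uncertainty in the preferences. Oyarhoseini et al. (2026) audit given leaderboards through influential perturbations, and Khosravi and Huo (2026) certify how many corrupted records a given ranking claim withstands. We require a single ranking and a guarantee for every score matrix. Proposition 3.4 is in the spirit of the continuity and proximity impossibilities of Chichilnisky (1982) and Baigent (1987), but needs no anonymity.

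**Metric geometry and concentration.** Our constructions use the exponential shifts of Miller et al. (2013) and the random zero sets of Arora et al. (2008), which rest on Arora et al. (2009), Lee (2005) and Chawla et al. (2008). Representing dense regions by a random sample also follows Arora et al. (2008). Limiting a participant's influence by random partitioning comes from impartial selection (Alon et al., 2011). Our impossibility proofs use the martingale method of Maurey (1979) and a concentration phenomenon of the kind studied by Bobkov and Houdré (2000). What is new is the hard score matrices, and a way to use zero sets that stays stable when the developer knows the seed.

## 3 Formalizing Robust Benchmark Design

### 3.1 Operators and Training

Let $\mathcal A$ be a set of $n\ge3$ models and $\mathcal D$ a set of $m\ge1$ datasets. A *score matrix* is a map $\phi:\mathcal A\times\mathcal D\to[0,1]$. A *benchmark operator* $B$ maps each score matrix to a strict ranking of $\mathcal A$. Ties, on a dataset or in an aggregate score, are broken by a fixed order of the models. Logarithms are natural.

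A model *trains* on $S\subseteq\mathcal D$ by raising its scores on $S$ to values of its choice in $[0,1]$. No other score changes. This is the model of Gordienko et al. (2026b) with the maximal gains used in their experiments.

**Definition 3.1.** Model $A$ *dominates* $A'$ if $\phi(A,D)>\phi(A',D)$ for all $D\in\mathcal D$. An operator is **Pareto** if it always ranks a model above those it dominates. A **seeded operator** is a Pareto operator that depends, jointly measurably, on a random seed.

The seed is independent of the clean score matrix. Developers see both before they train, so nothing relies on secrecy. Deterministic Pareto operators are a special case.

### 3.2 Robustness Guarantees

The *instance-level robustness* $k_B(\phi,A)$ is the least number of datasets on which $A$ must train to be ranked first. Gordienko et al. (2026b) compare rules through its distribution function across targets. We optimize this function.

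**Definition 3.2.** The **optimal riggable share** is
$$\Pi(\varepsilon):=\inf_B\ \sup_\phi\ \frac1n\,\mathbb E\,\bigl|\{A\in\mathcal A: k_B(\phi,A)\le\varepsilon m\}\bigr|,$$
where $B$ ranges over seeded operators.

For the rest of the leaderboard we use their pairwise notion, the cost of passing a given rival. Fix $\gamma,\beta\in(0,1)$. Two models are *distant* in a ranking if their positions differ by at least $\gamma(n-1)$.

**Definition 3.3.** Let $k^{\rm one}_B(\phi)$ be the least $k$ such that, in some distant pair of $B(\phi)$, the lower model can get above the higher one by training on at most $k$ datasets. Let $k^{\rm all}_B(\phi)$ be the least $k$ such that some distant pair can be reversed when every model trains on at most $k$ datasets of its own choice. For $*\in\{{\rm one},{\rm all}\}$, the **optimal robustness** $K^*(n,m)$ is the largest $k$ for which some seeded operator satisfies
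$$\Pr[k_B^*(\phi)\ge k]\ge1-\beta\quad\text{for every }\phi .$$

A minimum over an empty set is $+\infty$. We have $1\le K^{\rm all}\le K^{\rm one}\le m$, where the last inequality follows from the all-zero matrix. Constants in bounds on $K^*$ depend only on $\gamma$ and $\beta$.

### 3.3 Two Obstacles to Robustness

The first obstacle is determinism. All proofs are in Appendix A.1.

**Proposition 3.4.** *For every deterministic Pareto operator there is a score matrix on which each of the $n$ models can be made top-ranked by letting every model train on at most one dataset.*

The second obstacle concerns a trade-off raised by Gordienko et al. (2026b): mean win rate is robust on their data, but it depends on which models are present. Call an operator *independent* if, given the seed, the order of any two models depends only on their own scores. Arithmetic mean and median are independent.

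**Proposition 3.5.** *For every independent seeded operator and every $p<1$ there is a score matrix on which, with probability greater than $p$, the last model gets above the first by training on one dataset.*

The trade-off is thus unavoidable. Any nontrivial guarantee in Definition 3.3 requires dependence on the other models.

## 4 Optimal Robustness to Benchmark-Specific Training

### 4.1 First Place

The *panel operator* draws a uniformly random set of $\lceil n^{2/3}\rceil$ models and computes mean win rates within this panel alone. Call the panel's winner the *anchor*. Among the models ranked at least as high as the anchor on every dataset, the one with the highest overall mean win rate takes first place. The others follow in order of overall mean win rate.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for $\varepsilon\in(0,1/2]$, $m\ge3/\varepsilon$ and $n\ge C\varepsilon^{-1}\log(1/\varepsilon)$,*
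$$\frac{c\,\varepsilon}{\log(1/\varepsilon)}\le\Pi(\varepsilon)\le2\varepsilon+Cn^{-1/3}\sqrt{\log n}.$$
*On every score matrix, the share under the panel operator satisfies the upper bound with probability at least $1-1/n$.*

The upper bound gives median robustness at least $(1/4-o(1))m$. The lower bound says that under every rule there are leaderboards on which a constant share of all models can each take first place with 1% of the datasets.

### 4.2 Perturbing Mean Win Rate

Let $w_D(A)\in\{1/n,\dots,1\}$ be the share of models ranked no higher than $A$ on $D$. Define the mean win rate and an $\ell_1$ metric on models by
$$w(A):=\frac1m\sum_Dw_D(A),\qquad d(A,A'):=\frac1m\sum_D|w_D(A)-w_D(A')|.$$

Training moves mean win rates only slowly. The rule fails when many of them are nearly equal. Independent noise would spread them out, but would violate the Pareto principle. A perturbation with Lipschitz constant below 1 with respect to $d$ preserves the principle. We therefore need perturbations that are Lipschitz, well spread and stable under training. One of them uses the following result.

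**Theorem 4.2** (Arora et al., 2008, Theorem 3.1). *There are absolute constants $c_0,p_0\in(0,1/2]$ with the following property. For every $\ell_1$ metric $\rho$ on at most $n$ points and every $\theta>0$, there is a random subset $Z$ such that, whenever $\rho(x,y)\ge\theta$,*
$$\Pr\bigl[y\in Z\text{ and }\rho(x,Z)\ge c_0\theta/\sqrt{\log n}\bigr]\ge p_0 .$$

Put $\tau:=\beta\gamma^2/13$. Each of the following operators ranks models by a score $F$, and all components of its seed are independent.

**Weighted operator.** Draw $u_D$ uniformly from $(0,1]$ and set $F(A):=\frac1m\sum_Du_Dw_D(A)$.

**Bonus operator.** Draw a standard exponential variable $\xi_A$ for each model. With $\sigma:=\tau/(2\log(2n/\tau))$, set
$$F(A):=w(A)+\tfrac12G(A),\qquad G(A):=\max_{A'\in\mathcal A}\bigl(\sigma\xi_{A'}-d(A,A')\bigr).$$
Each model draws a bonus, and similar models inherit most of it.

**Group operator.** Let $t$ be a large constant and $\Delta:=c_0\tau/(8\sqrt{\log n})$. Assign each model to one of $t$ groups uniformly at random. For $A,A'$ in group $j$, let $d_j(A,A')$ be $t/n$ times the average, over datasets, of the absolute difference of their ranks *within the group*. Generate $Z_j$ by Theorem 4.2 with $\rho=d_j$ and $\theta=\tau/2$, as a fixed function of $d_j$ and a uniform random variable. Draw uniform signs $\chi_j\in\{-1,1\}$ and uniform $\zeta_A\in[0,1]$. With $d(A,\emptyset):=\infty$, set
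$$f_j(A):=\min\{d(A,Z_j),2\Delta\},\qquad H(A):=\max_{A'\in\mathcal A}\bigl(\Delta\zeta_{A'}-d(A,A')\bigr),$$
$$F(A):=w(A)+\frac14H(A)+\frac1{4t^3}\sum_{j=1}^t\chi_jf_j(A).$$
A developer may change the set $Z_j$ of its own group completely. This affects one term of a sum whose random fluctuation has the size of $\sqrt t$ terms.

**Theorem 4.3.** *All three operators are Pareto, and under the first two a model never loses places by training. There is $c>0$ such that, for every $\phi$, each of the following holds with probability at least $1-\beta$:*

*(a) $k^{\rm all}_B(\phi)\ge c\sqrt m$ for the weighted operator;*

*(b) $k^{\rm all}_B(\phi)\ge cm/\log n$ for the bonus operator;*

*(c) $k^{\rm one}_B(\phi)\ge cm/\sqrt{\log n}$ for the group operator, provided $n\ge n_0(\gamma,\beta)$.*

The group operator has $|F-w|\le\Delta$. It therefore agrees with mean win rate on every pair whose mean win rates differ by more than $2\Delta=O(1/\sqrt{\log n})$.

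### 4.3 One Developer

In Condorcet's paradox, every ranking contradicts some majority. Longer cycles make that majority nearly unanimous, but a ranking can then keep the contradicted pairs close together. The next theorem removes this possibility.

**Theorem 4.4.** *For all $n$ and $m$ there is a score matrix with entries below 1 and the following property. For every $\alpha\in(0,1)$ and all sets $U,V$ of at least $\alpha n$ models, some model in $V$ scores strictly higher than some model in $U$ on all but at most*
$$\frac{16}{\alpha}\Bigl(\sqrt m+\frac m{\sqrt{\log n}}\Bigr)$$
*datasets.*

However these models are ranked, one in the bottom percent beats one in the top percent on a $1-o(1)$ share of the datasets as $n,m\to\infty$. Training on the remaining datasets forces any Pareto operator to reverse the pair. This matches Theorem 4.3.

**Theorem 4.5.** $K^{\rm one}(n,m)=\Theta\bigl(\sqrt m+m/\sqrt{\log n}\bigr)$.

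### 4.4 All Developers

When all developers train, they can disturb every group at once. The resulting loss is unavoidable for every operator.

**Theorem 4.6.** *There are $c,C>0$ such that*
$$c\Bigl(\sqrt m+\frac m{\log n}\Bigr)\le K^{\rm all}(n,m)\le C\Bigl(\sqrt m+\frac{m\log\log n}{\log n}\Bigr).$$

By Theorem 4.3(c), no paradox of the form in Theorem 4.4 can give this upper bound. The proof instead finds two nearby score matrices on which the operator makes incompatible commitments, and a third matrix that training reaches from both.

## 5 Discussion

The robustness observed for mean win rate on real suites can be turned into a guarantee for all score matrices. The guarantee needs dependence on the set of models and, against simultaneous gaming, a random seed. It does not need cardinal scores: our operators are ordinal, while the impossibility results allow any use of the scores.

The results determine rates. We have not tuned the constants, and they give no useful numerical bound for a suite of a few dozen datasets. The guarantees are attained by different operators, and we do not claim that the panel and group operators are monotone. The set of models and their clean scores must not depend on the seed.

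Three questions remain open: the factor $\log(1/\varepsilon)$ in Theorem 4.1, the factor $\log\log n$ in Theorem 4.6, and whether a deterministic operator attains the rate of Theorem 4.5.

## A Appendix

### A.1 Proofs

Several hard matrices below contain ties. These are inessential: adding a tiny model-specific constant to each row removes them and preserves all strict inequalities.

#### Proof of Proposition 3.4

Number the models $A_1,\dots,A_n$ and the datasets $D_1,\dots,D_m$. Consider the simplex $\{y\in\mathbb R^{n-1}:m\ge y_1\ge\dots\ge y_{n-1}\ge0\}$ and put $y_n:=0$. Its barycentric coordinates are proportional to $\lambda_j=y_j-y_{j+1}$ for $j<n$ and $\lambda_n=m-y_1$. For an integer point $y$, define
$$\phi_y(A_j,D_i):=\frac{j+n\mathbf 1\{i\le y_j\}}{2n}.$$
If $\lambda_j=0$ with $j<n$, then $A_{j+1}$ dominates $A_j$. If $\lambda_n=0$, then $A_1$ dominates $A_n$. Labelling $y$ by the index of the winner of $\phi_y$ therefore satisfies the boundary condition of Sperner's lemma.

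The hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$ give the Freudenthal triangulation of the simplex. Every cell has a least vertex $y^0$, and all its vertices lie in $y^0+\{0,1\}^{n-1}$. By Sperner's lemma, some cell carries all $n$ labels. From $\phi_{y^0}$, the matrix at each of its vertices is reached by letting every model train on at most one dataset. ∎

#### Proof of Proposition 3.5

Fix the seed and distinct models $A,A',A''$. For rows $u,v\in[0,1]^m$, write $u\succ v$ if $A'$ with row $u$ is ranked above $A$ with row $v$. Write $u>v$ for strict inequality in every coordinate. Then
$$u\succ v,\quad v>u',\quad u'\succ v'\quad\Longrightarrow\quad u\succ v'.\tag{1}$$
To see this, give $A''$ the row $(v+u')/2$. By the Pareto principle and independence, $A'$ with row $u$ is above $A''$, and $A''$ is above $A$ with row $v'$.

Let $x^{[i]}$ be $x$ with coordinate $i$ raised to 1. Call $x\in(0,1/2)^m$ *flat* if $x+\frac1l\mathbf 1\succ x^{[i]}$ for all $i$ and all integers $l\ge2$. We claim that the flat points have Lebesgue measure zero.

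Otherwise they have a density point $z$. For small $\rho>0$ there are then flat points $x_1,\dots,x_m$, with $x_i$ at sup-distance less than $\rho/2$ from
$$z+\rho\bigl((m+1)(e_1+\dots+e_{i-1})-i\mathbf 1\bigr).$$
With $x_{m+1}:=x_1$, these points satisfy $x_i^{[i]}>x_{i+1}+\frac1l\mathbf 1$ for all $i$ once $l$ is large. Repeated use of (1) gives $x_1+\frac1l\mathbf 1\succ x_m^{[m]}$. This contradicts the Pareto principle and proves the claim.

By Fubini's theorem, some $x$ is non-flat for almost every seed. By (1) and the Pareto principle, $x+\frac1l\mathbf 1\succ v$ implies the same relation for every smaller $l\ge2$. Hence, as $l\to\infty$, the probability that $x+\frac1l\mathbf 1\succ x^{[i]}$ fails for some $i$ tends to 1.

Choose $l$ so that this probability exceeds $p$. Give $A$ the row $x$, give $A'$ the row $x+\frac1l\mathbf 1$, and give all other models rows strictly in between. Then $A$ is last and $A'$ is first. With probability greater than $p$, training on one dataset puts $A$ above $A'$. ∎

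#### Proof of Theorem 4.1

*Upper bound.* The panel operator is Pareto, because domination strictly increases mean win rate and any model dominating the winner would also be eligible for first place.

Say that $A$ *threatens* $A'\ne A$ if it is ranked below $A'$ on at most $\varepsilon m$ datasets. Let $s$ be the panel size, $A^*$ the anchor, and $T$ the set of panel members that threaten $A^*$. Let $r_D\in\{1,\dots,s\}$ denote rank within the panel, with $s$ best. On each dataset, the residues of $r_D(A)-r_D(A^*)$ modulo $s$, for $A\in T$, are distinct and nonzero. Hence
$$\frac{|T|(|T|+1)}2\le\sum_{A\in T}\Bigl(r_D(A)-r_D(A^*)+s\,\mathbf 1\{r_D(A)<r_D(A^*)\}\Bigr).$$
Average over $D$. Since $A^*$ has the highest average rank, the right side averages to at most $\varepsilon s|T|$. Thus $|T|\le2\varepsilon s$.

Apply Hoeffding's inequality for sampling without replacement and a union bound over models. With probability at least $1-1/n$, for every model, the share of $\mathcal A$ threatening it exceeds the share of the panel threatening it by at most $\sqrt{\log n/s}$.

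A target outside the panel cannot change the anchor. To win, it must be above the anchor on every dataset, so it can win with $\varepsilon m$ datasets only if it threatens the anchor. The riggable share is therefore at most $s/n+2\varepsilon+\sqrt{\log n/s}$ with probability at least $1-1/n$. The exceptional event adds at most $1/n$ to the expectation.

*Lower bound.* Let $L:=\lceil2/\varepsilon\rceil\le m$ and $q:=\lceil2L\log(2L)\rceil$. For large $C$ we have $n\ge2q$. Split the models and the datasets as evenly as possible into blocks indexed by $\mathbb Z_L$. A model in block $i$ scores $((i-j)\bmod L)/L$ on the datasets of block $j$.

A model in block $i$ becomes a *specialist* by raising its scores on dataset block $i$ to 1. This takes at most $2m/L\le\varepsilon m$ datasets, and the model then dominates every non-specialist in block $i-1$. Let $\phi_Q$ be the matrix whose set of specialists is $Q$.

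Draw $Q$ uniformly among sets of $q$ models. It misses some block with probability at most $Le^{-q/(2L)}\le1/2$. If it meets every block, the winner of $\phi_Q$ lies in $Q$. So under any seeded operator, a uniformly random $A\in Q$ wins with probability at least $1/(2q)$.

Given $Q'=Q\setminus\{A\}$, the model $A$ is uniform outside $Q'$. Hence, for some fixed $Q'$, the expected number of models that can win from $\phi_{Q'}$ by becoming a specialist is at least $(n-q+1)/(2q)\ge n/(4q)$. ∎

#### Proof of Theorem 4.3

**Lemma A.1.**

*(i) If $A$ dominates $A'$, then $w(A)-w(A')=d(A,A')>0$.*

*(ii) For each $A$, at most $8\tau n$ other models satisfy $d(A,A')\le\tau$.*

*(iii) If every model trains on at most $k$ datasets, then $\sum_D|w_D^{\rm new}(A)-w_D(A)|\le2k$ for each $A$. In particular, $w$ changes by at most $2k/m$ and $d$ by at most $4k/m$.*

*Proof.* Part (i) holds because $w_D(A)>w_D(A')$ for all $D$. For (ii), each such model has $|w_D(A)-w_D(A')|\le2\tau$ on at least half of the datasets, while each dataset has at most $4\tau n$ other models this close to $A$. For (iii), the comparison of $A$ with any other model changes on at most $2k$ datasets, and each change contributes at most $1/n$. ∎

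**Lemma A.2.** *Fix $\phi$ and a class of attacks, each of which changes every score $F(A)$ by at most $\eta$. Suppose that on the clean matrix*
$$\Pr\bigl[|F(A)-F(A')|\le2\eta\bigr]\le\tau\quad\text{whenever }d(A,A')>\tau.\tag{2}$$
*Then, with probability at least $1-\beta$, no attack in the class reverses a distant pair.*

*Proof.* Call a pair of distinct models *close* if their clean scores differ by at most $2\eta$. If a distant pair can be reversed, it is close, and so is every pair in the segment of the ranking that it spans. This gives at least $\gamma^2n(n-1)$ ordered close pairs. By (2) and Lemma A.1(ii), the expected number of ordered close pairs is at most $8\tau n^2+\tau n(n-1)\le13\tau n(n-1)$. Markov's inequality completes the proof. ∎

*Axioms.* The weighted operator is Pareto and monotone because its weights are positive. The functions $G$, $H$ and $f_j$ are 1-Lipschitz with respect to $d$. For the other two operators, $F-w$ is therefore $\frac12$-Lipschitz, and Lemma A.1(i) gives the Pareto principle.

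For monotonicity of the bonus operator, move $A$ up one place on one dataset. Then $w(A)$ rises by $1/(nm)$ and no other mean win rate rises. Every distance, and hence every value of $G$, changes by at most $1/(nm)$. So no difference $F(A)-F(A')$ decreases.

It remains to verify (2) for attacks with budget $k$. Fix $A,A'$ with $d(A,A')>\tau$.

*Part (a).* We may take $\eta=2k/m$. The vector $v_D=w_D(A)-w_D(A')$ has $\|v\|_2>\tau\sqrt m$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986), so $\sum_Du_Dv_D$ has density at most $\sqrt2/\|v\|_2$. The probability in (2) is at most $8\sqrt2k/(\tau\sqrt m)$. This is at most $\tau$ for $k\le\tau^2\sqrt m/12$.

*Part (b).* We may take $\eta=4k/m$. Let $\tilde G(A)$ be the maximum defining $G(A)$, restricted to models within distance $\tau/2$ of $A$. With probability at least $1-\tau/2$, all $\sigma\xi_{A''}$ are at most $\tau/2$, and then $G=\tilde G$.

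The variables $\tilde G(A)$ and $\tilde G(A')$ are independent, since they involve disjoint sets of models. Let $\Phi_i$ be the distribution functions of the shifted exponentials in $\tilde G(A)$. Their densities are at most $(1-\Phi_i)/\sigma$, so the density of $\tilde G(A)$ is at most
$$\frac1\sigma\sum_i(1-\Phi_i)\prod_{j\ne i}\Phi_j\le\frac1\sigma ,$$
because the summands are probabilities of disjoint events. The probability in (2) is thus at most $\tau/2+8\eta/\sigma$. This is at most $\tau$ for $k\le\tau\sigma m/64$.

*Part (c).* When one model trains, $d_j$ and $Z_j$ are unchanged in all groups but its own. Every score therefore changes by at most $4k/m+\Delta/(2t^3)$. For $k\le\Delta m/(8t^3)$ we may take $\eta=\Delta/t^3$. Since $\Delta\le\tau/16$, the closed balls of radius $\Delta$ around $A$ and $A'$ are disjoint. The value of $H$ at a model depends only on the variables $\zeta$ in its ball.

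Suppose first that one of the balls, say that of $A$, contains fewer than $t^2$ models. Condition on the whole seed except the variables $\zeta$ in this ball. Then $H(A)$ has density at most $t^2/\Delta$, and the event in (2) confines it to an interval of length $16\eta$. The probability is at most $16/t$.

Now suppose both balls contain at least $t^2$ models. With probability at least $1-2te^{-t}$, every group meets both balls.

We also need $d_j$ to approximate $d$. For distinct models $x,y$, let $b(z)$ be the share of datasets on which $z$ lies strictly between them. If $x$ and $y$ belong to group $j$, then
$$d(x,y)=\frac1n\Bigl(1+\sum_zb(z)\Bigr),\qquad d_j(x,y)=\frac tn\Bigl(1+\sum_{z\text{ in group }j}b(z)\Bigr).$$
If $t/n\le\Delta/2$, Hoeffding's inequality gives $|d_j-d|\le\Delta$ within all groups, except with probability $2tn^2\exp(-n\Delta^2/(2t^2))$. For $n$ large in terms of $t$ and $\tau$, the condition holds and this probability is at most $1/t$.

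Condition on an assignment to groups with both properties. In group $j$, choose $x$ within $\Delta$ of $A$ and $y$ within $\Delta$ of $A'$. Then $d_j(x,y)\ge\tau-3\Delta\ge\tau/2$. By Theorem 4.2, with probability at least $p_0$ we have $y\in Z_j$ and $d_j(x,Z_j)\ge4\Delta$. In that case $d(A,Z_j)\ge2\Delta$ and $d(A',Z_j)\le\Delta$, so
$$f_j(A)-f_j(A')\ge\Delta.$$
The sets $Z_j$ are conditionally independent. By the Chernoff bound, this inequality holds for at least $p_0t/2$ groups, except with probability $e^{-p_0t/8}$.

Finally, condition on everything but the signs. The event in (2) confines $\sum_j\chi_j(f_j(A)-f_j(A'))$ to an interval of length $16\Delta$. A sum with random signs and at least $J$ coefficients of modulus at least $\Delta$ lies in a given open interval of length $2\Delta$ with probability at most $J^{-1/2}$ (Erdős, 1945). Nine such intervals suffice, so the probability in (2) is at most
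$$2te^{-t}+1/t+e^{-p_0t/8}+9\sqrt{2/(p_0t)}.$$
Choose $t$ so that both this and $16/t$ are at most $\tau$, and then choose $n_0$. ∎

#### Proof of Theorem 4.4

*The matrix.* Let $N=2^h$ be the largest power of two with $N\le m$ and $2^{2N-1}\le n$. Then $N\ge\frac14\min\{m,\log n\}$. Take the complete binary tree with $N$ leaves. Let $\mathcal Z$ be the set of labellings of its $2N-1$ nodes by bits, with the uniform measure. For a leaf $\lambda$ with path $v_0,\dots,v_h=\lambda$ from the root, put
$$s_\lambda(z):=\sum_{i=0}^h2^iz(v_i)\in\{0,\dots,2N-1\}.$$
Distribute the models over $\mathcal Z$ and the datasets over the leaves as evenly as possible. Each labelling receives at most $2n/|\mathcal Z|$ models, and each leaf at most $2m/N$ datasets. A model with labelling $z$ scores $s_\lambda(z)/(2N)$ on the datasets of leaf $\lambda$.

*Addition with carry.* For a node $v$, define $T_v:\mathcal Z\to\mathcal Z$ recursively: flip the bit at $v$ and, if it was 1, apply $T_u$ for each child $u$ of $v$. This is a bijection that changes only the subtree of $v$. If $v$ has depth $i$, then $T_v$ adds $2^i$ modulo $2N$ to $s_\lambda$ for every leaf $\lambda$ in that subtree.

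Let $\ell(z,y):=|\{\lambda:s_\lambda(z)<s_\lambda(y)\}|$. It satisfies $\ell(z,y)\le\ell(z,x)+\ell(x,y)$. The map $T_v$ lowers $s_\lambda$ exactly when $\lambda$ is in the subtree of $v$ and all bits on the path from $v$ to $\lambda$ equal 1. So $\ell(T_vz,z)=0$ if $z(v)=0$. Given $z(v)=1$ and any bits outside the subtree, the mean of $\ell(T_vz,z)$ is $2^{h-i}\cdot2^{-(h-i)}=1$.

*Concentration.* For nonempty $Y\subseteq\mathcal Z$, put $f(z):=\min_{y\in Y}\ell(z,y)$. Then $f(T_vz)\le f(z)+\ell(T_vz,z)$. Reveal the bits one at a time, each node before its descendants. Given the bits before $v$, let $a_0$ and $a_1$ be the conditional means of $f$ when $z(v)=0$ and $z(v)=1$. The map $T_v$ exchanges these two conditional distributions, so $a_1\le a_0\le a_1+1$. Each martingale increment thus has variance at most $1/4$, and $\operatorname{Var}f\le N/2$.

*Conclusion.* The labellings used by $U$ and by $V$ each have measure at least $\alpha/2$. Let $b(y)$ count the leaves with $s_\lambda(y)=2N-1$. Its mean is $1/2$, so $\Pr[b>2/\alpha]\le\alpha/4$. Let $Y$ consist of all $T_{\rm root}y$ for which $y$ is used by $U$ and $b(y)\le2/\alpha$. It has measure at least $\alpha/4$.

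Let $r$ be the minimum of $f$ over the labellings used by $V$. Since $f$ vanishes on $Y$, we have for independent $z,z'$
$$\frac N2\ge\operatorname{Var}f=\frac12\mathbb E\bigl(f(z)-f(z')\bigr)^2\ge\frac\alpha2\cdot\frac\alpha4\,r^2 .$$
So there are $z$ used by $V$ and $y$ used by $U$ with $\ell(z,T_{\rm root}y)\le2\sqrt N/\alpha$ and $b(y)\le2/\alpha$. Hence $s_\lambda(z)\ge s_\lambda(y)+1$ on all but $4\sqrt N/\alpha$ leaves. The exceptional leaves carry at most $8m/(\alpha\sqrt N)$ datasets, which is within the stated bound. ∎

#### Proof of Theorem 4.5

The lower bound follows from Theorem 4.3(a) and (c). For $n<n_0$, use (b) in place of (c) and adjust the constant.

For the upper bound, put $\alpha:=(1-\gamma)/4$ and $u:=\lfloor(1-\gamma)(n-1)/2\rfloor+1\ge\alpha n$. In any ranking, each of the top $u$ models is distant from each of the bottom $u$ models, because $n+1-2u\ge\gamma(n-1)$.

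Take the matrix of Theorem 4.4 and any value of the seed. Let $U$ and $V$ be the top and bottom $u$ models. The model of $V$ given by the theorem raises its scores to 1 on the exceptional datasets. It then dominates the corresponding model of $U$ and must be ranked above it. ∎

#### Proof of Theorem 4.6

The lower bound is Theorem 4.3(a) and (b). For the upper bound we need a concentration lemma whose bound does not depend on the number of rows.

**Lemma A.3.** *Consider an $n\times N$ array of independent entries. Each is blank with probability $1-p$ and otherwise uniform on a finite set, where $Np/(1-p)\le1/4$. If $(15/16)^L<\delta$, then any two events of probability at least $\delta$ contain arrays that differ in at most $L$ entries of every row.*

*Proof.* Let $\nu$ be the law of one row. The *parent* $\pi(o)$ of a row $o$ is obtained by blanking its last non-blank entry. This defines a tree rooted at the blank row $o_0$, and we put $\pi(o_0):=o_0$. The children of any row $o$ have total mass at most $\nu(o)Np/(1-p)\le\nu(o)/4$.

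If $f(o_0)=0$, it follows that $\|f\circ\pi\|\le\frac12\|f\|$ in $L^2(\nu)$, and hence $\|f\|\le2\|f-f\circ\pi\|$. So $\operatorname{Var}f\le4\|f-f\circ\pi\|^2$ for every $f$.

Consider the Markov chain that moves from $o$ to its parent with probability $1/4$, moves to each child $o'$ with probability $\nu(o')/(4\nu(o))$, and otherwise stays. It is reversible with respect to $\nu$, stays with probability at least $1/2$, and has Dirichlet form $\frac14\|f-f\circ\pi\|^2$. Its eigenvalues on mean-zero functions therefore lie in $[0,15/16]$.

The same holds for the chain that moves all $n$ rows independently at each step, since its eigenvalues are products. Start this chain in stationarity and take events of probabilities $a,b\ge\delta$. The chain starts in the first and is in the second after $L$ steps with probability at least $ab-(15/16)^L\sqrt{ab}>0$. Each step changes at most one entry per row. ∎

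*Parameters.* Put $\alpha:=(1-\gamma)/4$ and $\delta:=(1-\beta)\alpha^2/32$, and fix an integer $L$ with $(15/16)^L<\delta$. Let $N\le m$ be the largest positive integer such that $q:=\lceil10N/\delta\rceil$ satisfies $q^{4N}\le n$. If there is none, then $n$ is bounded and $K^{\rm all}\le m$ suffices. Otherwise $N=\Omega(\min\{m,\log n/\log\log n\})$. It is enough to prove
$$K^{\rm all}\le5k_0,\qquad k_0:=2Lm/N+\sqrt m/\delta .$$

*A random matrix.* View $\Sigma:=\mathbb Z_q\times\mathbb Z_q$ as $q$ *circles* with $q$ *positions* each. For $x=(a,b)\in\Sigma$, put $x^\pm:=(a,b\pm1)$ and $\operatorname{val}(x):=(qa+b)/q^2$, using representatives in $\{0,\dots,q-1\}$. Then $\operatorname{val}(x^+)>\operatorname{val}(x)$ unless $x$ has position $q-1$. Let $\Gamma$ be the group of maps that permute the circles and rotate each one. Its elements commute with $x\mapsto x^+$.

A *location* is an element of $\Lambda:=\Sigma^N$, and $\pm$ acts on it coordinatewise. Split the datasets into $N$ blocks of size at most $2m/N$, and let $i(D)$ be the block of $D$. Independently, give each model a uniform location $Y_A$ and each dataset a uniform $h_D\in\Gamma$. Set
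$$\phi(A,D):=\operatorname{val}\bigl(h_D(Y_{A,i(D)})\bigr)<1 .$$

Suppose $K^{\rm all}>5k_0$. Averaging over the seed gives a deterministic Pareto operator $B$ for which $\phi$ is *safe*, meaning $k_B^{\rm all}(\phi)>5k_0$, with probability at least $1-\beta$.

*Step 1: one location is often far above another.* For $z,z'\in\Lambda$, let $E(z,z')$ be the event that

1. $\phi$ is safe;
2. some model at $z$ is above, and distant from, some model at $z'$;
3. $h_D(z_{i(D)})$ has position $q-1$ for at most $m/N$ datasets.

Since $n\ge|\Lambda|^2$, the Chernoff bound shows that every location holds at most $2n/|\Lambda|$ models, except with probability $|\Lambda|e^{-|\Lambda|/3}\le18/q^2\le(1-\beta)/2$. When this holds, the top and bottom sets from the proof of Theorem 4.5 each occupy at least an $\alpha/2$ share of the locations. For a uniformly random pair $(z,z')$, conditions 1 and 2 thus hold with probability at least $(1-\beta)\alpha^2/8=4\delta$.

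By Markov's inequality, condition 3 fails with probability at most $N/q\le\delta$. The pair shares a circle in some coordinate with probability at most $N/q\le\delta$. We can therefore fix $z,z'$ that lie on different circles in every coordinate and satisfy $\Pr[E(z,z')]\ge2\delta$.

*Step 2: the opposite order is equally likely.* In coordinate $i$, call the circles of $z_i$ and $z'_i$ *special*. Generate $Y_{A,i}$ from two independent variables. The first, $W_{A,i}$, is uniform on the other circles. The second, $O_{A,i}$, is blank with probability $1-2/q$ and otherwise uniform on the special circles. Let $Y_{A,i}$ equal $W_{A,i}$ if $O_{A,i}$ is blank, and $O_{A,i}$ otherwise. Fix a value of $W$ with $\Pr[E(z,z')\mid W]\ge2\delta$.

Let $g_i\in\Gamma$ exchange the special circles so that $g_i(z_i)=(z'_i)^-$ and $g_i(z'_i)=z_i^+$, and let it fix all other points. Apply $g_i$ to the non-blank entries in column $i$ of $O$, and replace $h_D$ by $h_Dg_{i(D)}^{-1}$. This bijection preserves the law of $(O,h)$ and leaves $\phi$ unchanged. It maps $E:=E(z,z')$ onto $\tilde E:=E((z')^-,z^+)$. Hence $\Pr[\tilde E\mid W]\ge2\delta$ as well.

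*Step 3: the two events contain nearby matrices.* With probability at least $\delta$ over $O$, the set $\{h:(O,h)\in E\}$ has measure at least $\delta$. The same holds for $\tilde E$. Lemma A.3 applies with $p=2/q$. It gives such an array $O$ for $E$ and such an array $\tilde O$ for $\tilde E$ that differ in at most $L$ entries per row.

On $\Gamma^m$, the Hamming distance to a set has variance at most $m/4$ by the Efron–Stein inequality. Two sets of measure at least $\delta$ are therefore within distance $\sqrt m/\delta$. We obtain $(O,h)\in E$ and $(\tilde O,\tilde h)\in\tilde E$ with $h_D\ne\tilde h_D$ for at most $\sqrt m/\delta$ datasets. Their matrices $\phi$ and $\tilde\phi$ are both safe and differ in at most $k_0$ entries per row.

*Step 4: a cycle.* In $B(\phi)$, a model $A_1$ at $z$ is above and distant from a model $A_2$ at $z'$. In $B(\tilde\phi)$, a model $A_3$ at $(z')^-$ is above and distant from a model $A_4$ at $z^+$. Let $\psi$ be the entrywise maximum of $\phi$ and $\tilde\phi$. We have
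$$\psi(A_4,D)\ge\tilde\phi(A_4,D)>\phi(A_1,D)=\psi(A_1,D)$$
unless $h_D\ne\tilde h_D$, or $D$ is counted in condition 3 of $E$, or the two rows of $A_1$ differ at $D$. There are at most $2k_0$ such datasets. In the same way, condition 3 of $\tilde E$ gives $\psi(A_2,D)>\psi(A_3,D)$ on all but $2k_0$ datasets.

If $A_4\ne A_1$, raise the scores of $A_4$ to 1 on its exceptional datasets. If $A_2\ne A_3$, do the same for $A_2$. Since $A_1\ne A_2$ and $A_3\ne A_4$, neither $A_1$ nor $A_3$ is raised. In the resulting matrix $\psi'$, the model $A_4$ equals or dominates $A_1$, and $A_2$ equals or dominates $A_3$.

The matrix $\psi'$ is reached from $\phi$, and also from $\tilde\phi$, by letting every model train on at most $5k_0$ datasets. Both are safe, so both distant pairs keep their order. The ranking $B(\psi')$ then satisfies
$$A_1\succ A_2\succeq A_3\succ A_4\succeq A_1,$$
which is impossible. Hence $K^{\rm all}\le5k_0$. ∎
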